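\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\bt}{\mathbf{t}}

\title{\bf Global Dynamics of an $n$-gene Ring with Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a hybrid model of a ring of $n\ge2$ genes, each of which activates or represses the next through a binary switch with hysteresis of positive width. The genes may all be different, and degradation may follow any $C^1$ law whose slope has a positive lower bound. We prove that every solution converges to an equilibrium or to a periodic orbit. When every gene can reach its upper threshold, the periodic orbits are labeled by the number $N\ge1$ of fronts that travel around the ring. There is exactly one for each $N$ that has the parity of the number of repressions and does not exceed a critical number $N^*\le n$, which is computed from the parameters. The orbits with $N\ge2$ are unstable and attract sets of Hausdorff dimension at most $n-N+1$. Under negative feedback, the orbit with one front attracts an open set of full measure, and it is globally exponentially stable if and only if $N^*<3$. This always holds for two genes, which removes the equal-rate and slope hypotheses from a theorem of Shu and Sanfelice. For two genes with linear degradation, the optimal convergence rate on compact sets is the sum of the degradation rates.
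\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Mathematical modeling of cyclic gene networks}

Regulation by step functions, combined with first-order degradation, has served as a model of gene networks since the work of Glass and Kauffman \cite{GK}. The basic motif is a ring in which each gene regulates the next. Without hysteresis, Glass and Pasternack \cite{GP} analyzed attracting cycles of regions for equal degradation rates. Snoussi \cite{Sn} obtained periodic orbits in negative rings with unequal rates. Farcot and Gouz\'e \cite{FG1} proved that, for $n\ge3$ genes, the cycle of $2n$ regions that has no escaping edge contains a unique periodic orbit, which attracts the nonzero trajectories in those regions. In \cite{FG2} they extended their method, which rests on monotone concave return maps, to other cycles of regions with a single exit from each region.

In the terminology used below, these theorems concern states with one \emph{front}: exactly one gene is out of step with its regulator. A general state has several fronts, which chase one another and may annihilate in pairs. For smooth monotone rings, the number of fronts is the discrete Lyapunov function behind the Poincar\'e--Bendixson theorem of Mallet-Paret and Smith \cite{MS}. That theorem does not cover relays, and it does not count periodic orbits. Norrell, Samuelsson and Socolar \cite{NSS} argued that a stable attractor of a simple ring has at most one front. Horikawa and Kitajima \cite{HK} used a kinematic description of fronts to study long transients in rings of neurons.

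\subsection{The role of hysteresis in gene rings}

Shu and Sanfelice \cite{SS} modeled a negative ring of two genes with hysteresis as a hybrid system and showed that hysteresis creates a limit cycle $S$. Their stability theorem \cite[Theorem 3.7]{SS} assumes equal degradation rates $\gamma_1=\gamma_2=\gamma$, so that $S$ consists of four segments. It also assumes that the slopes of these segments satisfy $\max\{|m_1|,|m_3|\}\le\min\{|m_2|,|m_4|\}$. The conclusions are that $S$ is globally attractive and that the distance to the four lines containing the segments is at most $\exp(-\gamma t)$ times its initial value. General criteria for the stability of hybrid limit cycles, in terms of Poincar\'e maps, are given in \cite{LLS}.

\subsection{Contributions and organization of the paper}

Two questions are left by this work.
\begin{enumerate}
\item \emph{For which parameters, and for which ring sizes, is the limit cycle globally stable?}
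\item \emph{What happens to the solutions that never reach the states with one front?}
\end{enumerate}
Theorem~\ref{thm:main} answers both, for rings of any size and either sign, with positive hysteresis widths and reachable thresholds. It lists all periodic orbits, proves that every solution converges, bounds the dimension of the set attracted by each unstable orbit, and gives a necessary and sufficient condition for global stability. For negative rings this condition always holds if $n=2$, and it fails only at an explicit resonance if $n=3$. For every $n\ge4$ it fails on a nonempty open set of parameters. In the setting of \cite{SS} we obtain an exponential estimate for the distance to $S$ itself, with a multiplicative constant, and with the optimal exponent $\gamma_1+\gamma_2$ on compact sets. If some threshold is unreachable, all solutions converge to equilibria.

For linear degradation, convergence within the states with one front is a hysteretic counterpart of \cite{FG1,FG2}. The main new content is the treatment of an arbitrary number of fronts. We describe a solution by its switching times. Read \emph{against} the direction of regulation, these obey an order-preserving recurrence, so the difference of two solutions satisfies a maximum principle. Several ingredients come from elsewhere. The count of fronts is that of \cite{MS}. Concave delay functions for switched first-order elements appear in the involution model of digital circuits \cite{FNNS}. Comparison arguments for monotone recurrences are classical; see \cite{An}.

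Section~\ref{sec:model} introduces the model. Section~\ref{sec:dyn} treats existence of solutions, periodic orbits, stability and robustness. Section~\ref{sec:ex} gives examples. The propositions are proved in the Appendix.

\section{A Hybrid Systems Model for Gene Rings with Hysteresis}\label{sec:model}

\subsection{Preliminaries on hybrid systems}

We use the framework of \cite{GST}. A solution $z(t,j)$ of $\HS=(C,F,D,G)$ may flow according to $\dot z=F(z)$ while it is in $C$, and may jump according to $z^+\in G(z)$ when it is in $D$. Here $t$ is ordinary time and $j$ counts the jumps. Solutions need not be unique. Below, ``solution'' means maximal solution.

Let $|z|_S$ be the Euclidean distance from $z$ to a compact set $S$. We say that $S$ is \emph{locally exponentially stable with rate $\mu$} if there is $M$ such that
\begin{equation}\label{eq:exp}
|z(t,j)|_S\le M\exp(-\mu t)\,|z(0,0)|_S\qquad\text{for all }(t,j)\in\operatorname{dom}z
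\end{equation}
whenever $|z(0,0)|_S$ is small enough. It is \emph{globally} exponentially stable if \eqref{eq:exp} holds for all solutions. The \emph{basin} of $S$ is the set of points of $C\cup D$ from which every solution converges to $S$.

The hybrid basic conditions require that $C$ and $D$ be closed, that $F$ be continuous on $C$, and that $G$ be outer semicontinuous, locally bounded and nonempty on $D$.

\begin{theorem}[{\cite[Chapters 6 and 7]{GST}}]\label{thm:GST}
Suppose that the hybrid basic conditions hold, that all solutions are complete, and that the compact set $S$ is locally asymptotically stable. Then the basin of $S$ is relatively open in $C\cup D$, and convergence to $S$ is uniform over the solutions starting in any compact subset of the basin.
\end{theorem}

\subsection{Modeling of an $n$-gene ring}

Let $n\ge2$. Gene indices are taken modulo $n$, so gene $0$ is gene $n$. Gene $i$ has a protein concentration $x_i\ge0$ and a logic variable $q_i\in\{0,1\}$, and the state is $z=(x,q)$. The input of gene $i$ is
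\[
u_i=q_{i-1}\oplus r_i,
\]
where $\oplus$ is addition modulo $2$, $r_i=0$ for activation, and $r_i=1$ for repression. Put $r=r_1\oplus\dots\oplus r_n$. The ring is \emph{negative} if $r=1$ and \emph{positive} if $r=0$. The flow map $F$ is given by
\begin{equation}\label{eq:flow}
\dot x_i=k_iu_i-\phi_i(x_i),\qquad \dot q_i=0 .
\end{equation}
Here $k_i>0$, and the degradation law $\phi_i$ is $C^1$ on $[0,\infty)$ with $\phi_i(0)=0$ and $\phi_i'\ge\gamma_i>0$. We write $\gamma=\min_i\gamma_i$ and $\bar x_i=\phi_i^{-1}(k_i)$. Degradation is \emph{linear} if $\phi_i(x_i)=\gamma_ix_i$ for all $i$.

Given $0<h_i<\theta_i$, the flow set is
\[
C=\{z:\ \text{for all } i,\ \ x_i\le\theta_i+h_i\text{ if }q_i=0,\ \text{ and }\ x_i\ge\theta_i-h_i\text{ if }q_i=1\}.
\]
Gene $i$ is \emph{at threshold} when its inequality is an equality. The jump set $D\subset C$ consists of the states with some gene at threshold. The set $G(z)$ consists of the states obtained by replacing $q_i$ with $1-q_i$ for one such gene; we say that this gene \emph{switches}. The sets $C$, $D$ and the graph of $G$ are closed, so the resulting system $\HS$ satisfies the hybrid basic conditions. The model of \cite{SS} is the case $n=2$, $(r_1,r_2)=(1,0)$, with linear degradation.

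The upper thresholds are reachable when
\begin{equation}\tag{A}\label{eq:A}
\theta_i+h_i<\bar x_i\qquad\text{for all }i.
\end{equation}
For two genes this is the regime in which \cite{SS} finds the limit cycle (case 5 of its Table~1). In the variable $y_i=\phi_i(x_i)/k_i$, equation \eqref{eq:flow} becomes
\[
\dot y_i=\omega_i(y_i)(u_i-y_i),\qquad \omega_i(y):=\phi_i'\big(\phi_i^{-1}(k_iy)\big)\ge\gamma .
\]
The thresholds become $a_i=\phi_i(\theta_i-h_i)/k_i$ and $b_i=\phi_i(\theta_i+h_i)/k_i$, and \eqref{eq:A} reads $0<a_i<b_i<1$.

\section{Dynamical Properties of the $n$-Gene Hybrid System Model}\label{sec:dyn}

\subsection{Existence of solutions}

Since $x$ does not change at jumps, we write $x(t)$. We write $q(t)$ for the value of $q$ after all jumps at time $t$. Gene $i$ \emph{carries a front} if $q_i\ne u_i$. The number of fronts in $q(t)$ is denoted by $\mathcal N(t)$.

\begin{proposition}\label{prop:exist}
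There is a solution from every point of $C$. Every solution is defined for all $t\ge0$, has finitely many jumps in each bounded time interval, and satisfies
\begin{equation}\label{eq:bound}
x_i(t)\le\bar x_i+\exp(-\gamma t)\max\{x_i(0)-\bar x_i,0\}.
\end{equation}
If \eqref{eq:A} fails, every solution has finitely many jumps and converges to an equilibrium. If \eqref{eq:A} holds, a gene can switch at a time $t>0$ only if it carries a front just before $t$; moreover, $\mathcal N(t)$ is nonincreasing and congruent to $r$ modulo $2$.
\end{proposition}

From now on \eqref{eq:A} is assumed. Each solution then has a \emph{final number of fronts} $\lim_{t\to\infty}\mathcal N(t)$. The letter $K$ denotes positive constants that depend only on the parameters of $\HS$ and may change from line to line.

\subsection{Characterization of equilibria and periodic orbits}

A point of $C$ is an equilibrium exactly when $q_i=u_i$ and $x_i=u_i\bar x_i$ for all $i$. A negative ring therefore has no equilibrium. A positive ring has two, and we denote the set formed by them by $S_0$.

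To describe oscillations we compute how long a gene takes to respond to its input. Suppose that gene $i$ switches to $0$, that its input stays at $0$ for a time that may be zero, and that the input then stays at $1$ until the gene switches to $1$. Let $v\in(0,a_i]$ be the value of $y_i$ when the input changes. Let the \emph{gap} $g$ be the time between the two switches, and let the \emph{delay} $d$ be the time from the change of input to the second switch. Then
\begin{equation}\label{eq:gd}
g-d=\int_v^{a_i}\frac{dy}{\omega_i(y)\,y},\qquad d=\int_v^{b_i}\frac{dy}{\omega_i(y)(1-y)} .
\end{equation}
As $v$ decreases from $a_i$ to $0$, the gap increases from $\ell_i^1$ to $\infty$, where
\[
\ell_i^1=\int_{a_i}^{b_i}\frac{dy}{\omega_i(y)(1-y)},\qquad \ell_i^0=\int_{a_i}^{b_i}\frac{dy}{\omega_i(y)\,y}.
\]
Thus \eqref{eq:gd} defines a function $d=d_i^1(g)$ on $[\ell_i^1,\infty)$. Exchanging $y$ and $1-y$ gives the delay function $d_i^0$ on $[\ell_i^0,\infty)$ for switches to $0$. We extend each $d_i^\sigma$ to $\R$ by its tangent line at $\ell_i^\sigma$, and we put $\bar d_i^\sigma=\sup d_i^\sigma<\infty$. For linear degradation and $g\ge\ell_i^\sigma$,
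\begin{equation}\label{eq:lin}
d_i^1(g)=-\frac1{\gamma_i}\ln\big(1-b_i+a_ie^{-\gamma_ig}\big),\qquad
d_i^0(g)=-\frac1{\gamma_i}\ln\big(a_i+(1-b_i)e^{-\gamma_ig}\big).
\end{equation}

\begin{lemma}\label{lem:delay}
Each $d=d_i^\sigma$ is $C^1$ and concave on $\R$, with $d(0)>0$, $0<(d_i^1)'\le a_i$ and $0<(d_i^0)'\le1-b_i$. The difference $g-d(g)$ has the sign of $g-\ell_i^\sigma$. For $g\ge\ell_i^\sigma$,
\begin{equation}\label{eq:tangent}
(1-d'(g))\exp(-\gamma d(g))+d'(g)\exp\big(\gamma(g-d(g))\big)<1 .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry take $\sigma=1$, and drop the indices. Differentiating \eqref{eq:gd} with respect to $v$ gives $d'(g)=v$, which decreases with $g$. Also $d(\ell)=\ell$, so $d(0)=(1-a)\ell$. This proves all claims except \eqref{eq:tangent}. For $v\le\zeta\le b$ put
\[
X(\zeta)=v\exp\Big(\int_v^\zeta\frac{\gamma\,dy}{\omega y}\Big),\qquad
Y(\zeta)=(1-v)\exp\Big(-\int_v^\zeta\frac{\gamma\,dy}{\omega(1-y)}\Big).
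\]
Since $\omega\ge\gamma$, we have $X\le\zeta$ and $Y\ge1-\zeta$. Hence
$(X+Y)'=\frac\gamma\omega\big(\frac X\zeta-\frac Y{1-\zeta}\big)\le0$.
The left side of \eqref{eq:tangent} equals $X(a)+Y(b)<X(a)+Y(a)\le X(v)+Y(v)=1$.
\end{proof}

For $0\le i\le n$ and $m\in\mathbb Z$, let $\sigma(i,m)\in\{0,1\}$ be the residue of $m+r_1+\dots+r_i$ modulo $2$. Write $d_{i,m}=d_i^{\sigma(i,m)}$ and $\ell_{i,m}=\ell_i^{\sigma(i,m)}$.

\begin{definition}[pattern]
Let $N\ge1$ be congruent to $r$ modulo $2$. An \emph{$N$-pattern} is a real array $\bt=(t_{i,m})$, with $0\le i\le n$ and $m\ge-2n$, whose gaps $g_{i,m}=t_{i,m}-t_{i,m-1}$ satisfy
\begin{align}
t_{i-1,m}&=t_{i,m}-d_{i,m}(g_{i,m}) &&(1\le i\le n,\ m>-2n),\tag{P1}\label{P1}\\
t_{n,m}&=t_{0,m+N} &&(m\ge-2n),\tag{P2}\label{P2}\\
g_{i,m}&\ge\ell_{i,m} &&(1\le i\le n,\ m>-2n).\tag{P3}\label{P3}
\end{align}
A solution \emph{realizes} $\bt$ if, from some time on, gene $i$ switches exactly at the times $t_{i,m}$, to the values $\sigma(i,m)$. The pattern is \emph{periodic} with period $T$ if $t_{i,m+2}=t_{i,m}+T$ for all $i,m$. In that case we extend it to all $m\in\mathbb Z$.
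\end{definition}

The starting index $-2n$ is only a convenience. Adding a constant to all entries, or replacing $t_{i,m}$ with $t_{i,m+2}$, gives another pattern.

\begin{proposition}\label{prop:pattern}
A solution with final number of fronts $N\ge1$ realizes an $N$-pattern. Conversely, every $N$-pattern is realized for $t\ge t_{n,0}$ by a solution that has $N$ fronts and whose genes switch whenever they are at threshold. In particular $N\le n$. In every pattern,
\[
g_{i,m}\le\bar g:=\sum_{l=1}^n\max\{\bar d_l^0,\bar d_l^1\}\qquad(1\le i\le n,\ m\ge-n).
\]
In a $1$-pattern, \eqref{P3} is strict for $m\ge-n$.
\end{proposition}

In a periodic pattern, row $i$ has two gaps $p_i^0,p_i^1$, defined by $p_i^{\sigma(i,m)}=g_{i,m}$. Taking differences in \eqref{P1} and \eqref{P2} gives
\begin{equation}\label{eq:p}
p_{i-1}^{\sigma\oplus r_i}=p_i^\sigma-d_i^\sigma(p_i^\sigma)+d_i^{1-\sigma}(p_i^{1-\sigma})\quad(1\le i\le n,\ \sigma\in\{0,1\}),\qquad p_0=p_n .
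\end{equation}

\begin{proposition}\label{prop:periodic}
For each $T>0$, system \eqref{eq:p} has exactly one real solution $p(T)$ with $p_n^0+p_n^1=T$, and it is the fixed point of a scalar contraction. Each $p_i^\sigma(T)$ is continuous and strictly increasing, and
\[
\nu(T):=\frac1T\sum_{i=1}^n\sum_{\sigma=0}^1d_i^\sigma\big(p_i^\sigma(T)\big)
\]
is a decreasing homeomorphism of $(0,\infty)$. Define the \emph{critical number}
\begin{equation}\label{eq:Nstar}
N^*=\nu(T_*),\qquad T_*=\min\{T>0:\ p_i^\sigma(T)\ge\ell_i^\sigma\text{ for all }i,\sigma\},
\end{equation}
with $N^*=0$ if this set is empty. Then the following hold.
\begin{enumerate}
\item For $N\ge1$ congruent to $r$, a periodic $N$-pattern exists if and only if $N\le N^*$. It is unique up to an additive constant and has period $T_N=\nu^{-1}(N)$. All its inequalities \eqref{P3} are strict if and only if $N<N^*$.
\item $N^*\le n$, with equality if and only if
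\begin{equation}\label{eq:res}
\ell_{i-1}^{\sigma\oplus r_i}=\ell_i^{1-\sigma}\qquad\text{for all }i,\sigma .
\end{equation}
\item For every gene $l$, we have $N^*<1+\sum_{i\ne l}(\bar d_i^0+\bar d_i^1)\big/(\ell_l^0+\ell_l^1)$.
\end{enumerate}
\end{proposition}

For $1\le N\le N^*$ with $N$ congruent to $r$, let $(x^N(t),q^N(t))$, $t\in\R$, be the periodic motion that realizes the periodic $N$-pattern. Its orbit is the compact set
\[
S_N=\big\{(x^N(t),q):\ t\in\R,\ q_i\in\{q_i^N(t^-),q_i^N(t)\}\text{ for all }i\big\}.
\]
This set includes the states visited when simultaneous switches are carried out in any order. In the setting of \cite{SS}, $S_1$ is the cycle $S$.

\subsection{Stability analysis}

\subsubsection{Global behavior of solutions}

Let $\mathcal I$ be the set of integers $N$ with $0\le N\le N^*$ that are congruent to $r$ modulo $2$. For $N\in\mathcal I$, let $B_N\subset C$ be the set of points from which some solution converges to $S_N$.

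\begin{theorem}\label{thm:main}
Let $n\ge2$ and assume \eqref{eq:A}. Then $N^*>1$ if $r=1$, so $r\in\mathcal I$ in all cases, and the following hold.
\begin{enumerate}
\item The final number of fronts $N$ of any solution $z$ belongs to $\mathcal I$. If $N=0$, then $z$ converges with rate $\gamma$ to one of the two equilibria. If $N\ge1$, there are constants $c$ and $M_z$ such that
\[
|x(t)-x^N(t-c)|+|z(t,j)|_{S_N}\le M_z\exp(-\gamma t)\qquad\text{on }\operatorname{dom}z .
\]
The sets $S_N$ with $N\in\mathcal I$ and $N\ge1$ are distinct, and they are the only periodic orbits.
\item If $N\in\mathcal I$ and $N\ge2$, then $S_N$ is unstable and $B_N$ has Hausdorff dimension at most $n-N+1$. The dimension equals $n-N+1$ if $N<N^*$.
\item The set $S_r$ is locally exponentially stable with rate $\gamma$. Its basin is relatively open, dense and of full $n$-dimensional measure in $C$.
\item If $N^*<r+2$, then $S_r$ is globally exponentially stable with rate $\gamma$. Otherwise $S_r$ is not globally attractive.
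\end{enumerate}
\end{theorem}

The proof rests on the next lemma, which says that two solutions that keep the same number of fronts forever must synchronize.

\begin{lemma}\label{lem:comp}
Let $\bt$ and $\tilde\bt$ be $N$-patterns. Put $\xi_{i,m}=\tilde t_{i,m}-t_{i,m}$, $\xi_m=\xi_{0,m}$ and $\tau_m=t_{0,m}$.
\begin{enumerate}
\item[(a)] There is $c\in\R$ such that $\xi_{i,m}=c+O(\exp(-\gamma t_{i,m}))$ as $m\to\infty$.
\item[(b)] For $m\ge0$, $|\xi_{i,m}|\le\max\{|c|,\ |\xi_l|:N-n\le l<0\}$.
\item[(c)] There are $m_1$ and $\delta_1>0$, depending only on the parameters, with the following property. If $|\xi_{i,m}|\le\delta\le\delta_1$ for all $i$ and $-n\le m\le m_1$, then $|c|\le3\delta$ and $|\xi_{i,m}-c|\le K\delta\exp(-\gamma(t_{i,m}-\tau_0))$ for $m\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: averaging.} Subtracting the two instances of \eqref{P1} gives
\begin{equation}\label{eq:row}
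\xi_{i-1,m}=(1-\alpha_{i,m})\xi_{i,m}+\alpha_{i,m}\xi_{i,m-1}.
\end{equation}
Here $\alpha_{i,m}$ is the slope of the chord of $d_{i,m}$ between $g_{i,m}$ and $\tilde g_{i,m}$, or the derivative if these coincide. For $m\ge-n$ the gaps are at most $\bar g$, so $\kappa\le\alpha_{i,m}\le1-\kappa$ for some $\kappa>0$ depending only on the parameters. By \eqref{eq:row} and \eqref{P2}, each $\xi_{i,m}$ with $m\ge0$ is a convex combination of $\xi_{m+N-n},\dots,\xi_{m+N}$. It therefore suffices to estimate row $0$. For that row,
\begin{equation}\label{eq:P}
\xi_m=(P\xi)_m:=\sum_{l=0}^nP_{m,l}\,\xi_{m+N-l}\quad(m\ge0),\qquad P_{m,l}\ge\kappa^n,\quad\sum_{l=0}^nP_{m,l}=1 .
\end{equation}
The operator $P$ satisfies a maximum principle.
\begin{quote}
(MP) Let $m'\ge0$. Suppose that $(Pf)_m\le f_m$ for $m\ge m'$, that $f_m\ge0$ for $m'+N-n\le m<m'$, and that $\liminf f_m\ge0$. Then $f_m\ge0$ for all $m\ge m'$.
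\end{quote}
Otherwise $f$ has a negative minimum over $m\ge m'+N-n$. At the largest index $m$ where it is attained we have $m\ge m'$ and $f_{m+N}>f_m$, so $(Pf)_m>f_m$, a contradiction.

\emph{Step 2: barriers.} Let $w_m=\exp(-\lambda(\tau_m-\tau_0))$. Suppose that, with $g=g_{i,m}$, $d=d_{i,m}(g)$ and $\alpha=\alpha_{i,m}$,
\begin{equation}\label{eq:barrier}
(1-\alpha)\exp(-\lambda d)+\alpha\exp(\lambda(g-d))\le1 .
\end{equation}
This says that the array $\exp(-\lambda t_{i,m})$ satisfies \eqref{eq:row} with $\ge$ in place of equality. Hence $(Pw)_m\le w_m$ if \eqref{eq:barrier} holds at all entries that contribute to $(Pw)_m$. There are two cases in which it does.

First, concavity and $\tilde g_{i,m}>0$ give $\alpha g\le d-d_{i,m}(0)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the left side of \eqref{eq:barrier} is at most $1-\lambda d_{i,m}(0)+\lambda^2\bar g^2$ when $\lambda\bar g\le1$. So \eqref{eq:barrier} holds at all entries with $m\ge-n$ for some $\lambda=\lambda_0>0$ depending only on the parameters.

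Second, by \eqref{eq:tangent} and compactness, there is $\varepsilon_0>0$ such that \eqref{eq:barrier} holds with $\lambda=\gamma$ whenever $|\tilde g_{i,m}-g_{i,m}|\le\varepsilon_0$.

\emph{Step 3: $\xi_m$ converges.} Let $U_m$ and $L_m$ be the maximum and the minimum of $\xi_m,\dots,\xi_{m+n-1}$. For $0\le m<m'$, the maximum of $\xi$ over $[m,m'+n-1]$ is $\max\{U_m,U_{m'}\}$. Indeed, by \eqref{eq:P} the largest maximizing index cannot lie in $[m+n,m'-1]$. It follows that $U_m$ converges in $[-\infty,\infty]$ to $U:=\limsup\xi_m$. Likewise $L_m\to L:=\liminf\xi_m$. Since the gaps are bounded, $U_m-L_m\le n\bar g$. So either $U$ and $L$ are both finite, or $\xi_m\to\pm\infty$.

Suppose that $\xi_m\to+\infty$; the other sign is symmetric. Take $w$ with $\lambda=\lambda_0$, and note that $w_m\ge1$ for $N-n\le m<0$. For small $\epsilon>0$, (MP) applies to $w+\epsilon\xi-\frac12$ with $m'=0$. Letting $\epsilon\to0$ gives $w_m\ge\frac12$ for all $m\ge0$, which is false. Thus $U$ and $L$ are finite.

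Since $1\le N\le n$, the term $\xi_{m+1}$ occurs in \eqref{eq:P}. Hence $\xi_m\le\kappa^n\xi_{m+1}+(1-\kappa^n)U+o(1)$. Along a subsequence on which $\xi_m\to U$, this forces $\xi_{m+1}\to U$. Repeating the argument gives $L_m\to U$ along that subsequence. Thus $L=U=:c$.

\emph{Step 4: estimates.} By Step 3, $\tilde g_{i,m}-g_{i,m}\to0$. So the barrier with $\lambda=\gamma$ is valid from some index $m'$ on. Applying (MP) to $Aw\pm(\xi-c)$, with $A$ large, gives (a). Applying (MP) to $A\pm\xi$, with $A$ the right side of (b), gives (b).

For (c), the barrier with $\lambda=\lambda_0$ gives
\[
|\xi_m-c|\le(\delta+|c|)\exp(-\lambda_0(\tau_m-\tau_0))\qquad(m\ge0).
\]
By \eqref{P3} we can fix $m_1$ so that the exponential is at most $\frac12$ at $m=m_1$. Then $|c|\le\delta+\frac12(\delta+|c|)$, that is, $|c|\le3\delta$. Consequently $|\xi_{i,m}-c|\le4\delta$ for all $m\ge-n$, and corresponding gaps differ by at most $8\delta$. With $\delta_1=\varepsilon_0/8$, the barrier with $\lambda=\gamma$ is valid from $m'=0$, and (MP) gives (c).
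\end{proof}

The next lemma turns estimates on switching times into estimates on states.

\begin{lemma}\label{lem:state}
Let $z$ realize the $N$-pattern $\tilde\bt$, and let $(x^*,q^*)$ realize a periodic $N$-pattern $\bt$. There are $K$ and $\varepsilon_1>0$ with the following property. If $s\ge t_{n,0}+K$, and $|\tilde t_{i,m}-t_{i,m}|\le\varepsilon\le\varepsilon_1$ whenever $|t_{i,m}-s|\le K$, then $|x(s)-x^*(s)|+|z(s,j)|_{S_N}\le K\varepsilon$.
\end{lemma}

\begin{proof}
Take $\varepsilon_1<1$ smaller than one third of the least distance between distinct switching instants of $\bt$. Let $t_{i,m}$ be the last switching time of gene $i$ that is at most $s-1$. Then $x_i(\tilde t_{i,m})=x_i^*(t_{i,m})$. Speeds are bounded, so $|x_i-x_i^*|\le K\varepsilon$ at the later of these two times. Since $\phi_i$ is increasing, $\frac d{dt}|x_i-x_i^*|\le k_i|u_i-u_i^*|$ almost everywhere. Between that time and $s$, the inputs differ on a set of measure at most $K\varepsilon$. Hence $|x(s)-x^*(s)|\le K\varepsilon$.

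If no switching instant of $\bt$ is within $\varepsilon$ of $s$, then $q(s,j)=q^*(s)$. Otherwise there is exactly one such instant $s'$, and $q(s,j)$ is obtained from $q^*(s'^-)$ by switching some of the genes that switch at $s'$. In that case $(x^*(s'),q(s,j))\in S_N$. The estimate follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: convergence.} If the final number of fronts is $0$, switching stops and each $x_i$ converges to $u_i\bar x_i$ with rate $\gamma_i$. Otherwise the solution realizes an $N$-pattern $\bt$. Lemma~\ref{lem:comp}(a), applied to $\bt$ and $(t_{i,m+2})$, gives a number $T$ such that
\[
t_{i,m+2}-t_{i,m}=T+O(\exp(-\gamma t_{i,m})).
\]
The errors are summable. Hence $t^\infty_{i,m}=\lim_{l\to\infty}(t_{i,m+2l}-lT)$ exists, and $t_{i,m}-t_{i,m}^\infty=O(\exp(-\gamma t_{i,m}))$. Conditions \eqref{P1}--\eqref{P3} pass to the limit, so $\bt^\infty$ is a periodic $N$-pattern. Proposition~\ref{prop:periodic} gives $N\le N^*$ and identifies $\bt^\infty$ up to a constant. Lemma~\ref{lem:state} then gives the estimate in item 1.

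A nonconstant periodic solution has a constant number $N\ge1$ of fronts. Its sequence $t_{i,m+2}-t_{i,m}$ is periodic in $m$ and convergent, hence constant. So its orbit is $S_N$, up to the order of simultaneous switches.

For $N\ge1$, the set $S_N$ is infinite, all but finitely many of its points have exactly $N$ fronts, and it contains no equilibrium. Thus the sets $S_N$ are distinct. Moreover, a solution converges to $S_N$ exactly when its final number of fronts is $N$.

If $r=1$, a solution starting in $C\setminus D$ with one front keeps one front. So a periodic $1$-pattern exists. Its inequalities \eqref{P3} are strict by Proposition~\ref{prop:pattern}, and hence $N^*>1$.

\emph{Step 2: $\dim B_N\le n-N+1$.} Fix a periodic $N$-pattern with row $0$ equal to $(\tau_m^N)$. For each solution with final number of fronts $N$, choose a pattern $\bt$ that it realizes and a rational time $s$ such that $t_{i,l_i}<s<t_{i,l_i+1}$ with $l_i\ge0$ for $1\le i\le n$. Put two solutions in the same class if they have the same $s$, the same $l_1,\dots,l_n$, the same $q(0,0)$, and the same ordered list of genes that switch before time $s$. There are countably many classes. Define
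\[
\pi(z)=\Big(\tau_{N-n},\dots,\tau_{-1},\ \lim_{m\to\infty}(\tau_m-\tau_m^N)\Big)\in\R^{n-N+1}.
\]
By Lemma~\ref{lem:comp}(b), each $t_{i,m}$ with $m\ge0$ is a Lipschitz function of $\pi(z)$. The value $x_i(s)$ is obtained by flowing from a threshold at time $t_{i,l_i}$, with an input that changes at time $\min\{s,t_{i-1,l_i+1}\}$. Thus, on each class, $x(s)$ is a Lipschitz function of $\pi(z)$.

On each class, $x(0)$ is in turn a locally Lipschitz function of $x(s)$. To see this, follow the solution backward through its known list of switches. If gene $i$ was the last to switch, the time elapsed since that switch is
\begin{equation}\label{eq:hit}
\int\frac{d\zeta}{k_iu_i-\phi_i(\zeta)},
\end{equation}
taken from the threshold at which it switched to the current value of $x_i$. By \eqref{eq:A} the denominator does not vanish at a threshold, and so it does not vanish on the interval of integration. Hence this time is a $C^1$ function of $x_i$, and the state at the switch is a locally Lipschitz function of the current state. Repeat this for each switch in the list, and then flow backward to time $0$. Locally Lipschitz maps and countable unions do not increase Hausdorff dimension, so the bound follows.

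\emph{Step 3: $\dim B_N\ge n-N+1$ when $1\le N<N^*$.} Let $\bt$ be a periodic $N$-pattern, so that \eqref{P3} is strict. Let $w$ be its barrier with $\lambda=\lambda_0$. Given a sequence $(\tilde\tau_m)_{m\ge N-n}$, put $\tilde t_{n,m}=\tilde\tau_{m+N}$ and compute rows $n-1,\dots,0$ from \eqref{P1}. Denote the last row by $(\Phi(\tilde\tau)_m)_{m\ge0}$. Each entry of $\Phi$ is a continuous nondecreasing function of finitely many arguments, because $0<d'<1$.

Let $\epsilon>0$ be small and suppose $|\tilde\tau-\tau|\le\epsilon w$. Then all computed gaps satisfy \eqref{P3}. Steps 1 and 2 of the proof of Lemma~\ref{lem:comp} give $|\Phi(\tilde\tau)-\tau|\le\epsilon Pw\le\epsilon w$. Prescribe $\beta=(\tilde\tau_{N-n},\dots,\tilde\tau_{-1})$ arbitrarily within these bounds, and iterate $\Phi$ on the entries with $m\ge0$, starting from $\tau-\epsilon w$. The iterates increase to a fixed point. The difference of two such fixed points satisfies \eqref{eq:P} and tends to $0$. By (MP), the fixed point is unique and depends continuously on $\beta$.

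The resulting array satisfies \eqref{P1}--\eqref{P3} for $m>0$. After any constant $c\in[-\epsilon,\epsilon]$ is added to it, it is realized by a solution with $N$ fronts. Fix a large time $s$ that is not a switching time of $\bt$, and decrease $\epsilon$ if necessary. Then $(\beta,c)\mapsto(x(s),q(s))$ is a continuous map from a box of dimension $n-N+1$ into $B_N$.

This map is injective. Two of these solutions that agree at time $s$ agree afterward, since their genes switch whenever they are at threshold. Their later switching times carry the same labels, since both are close to $\bt$. So the constants $c$ agree, and the difference $\xi_m$ of the two rows $0$ vanishes for large $m$. As $N<n$ and $P_{m,n}>0$, downward induction in \eqref{eq:P} gives $\xi_m=0$ for all $m\ge N-n$. Hence the values of $\beta$ agree.

Thus $B_N$ contains a homeomorphic image of the box. The Hausdorff dimension of a separable metric space is at least its topological dimension \cite[Chapter VII]{HW}, which gives the bound.

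\emph{Step 4: local stability of $S_r$.} If $r=0$, no gene switches near an equilibrium, and \eqref{eq:exp} follows from $\phi_i'\ge\gamma$.

Let $r=1$. On $S_1$ the switches occur one at a time, every point has one front, and only the gene carrying it can be at threshold. Let $\delta=|z(0,0)|_{S_1}$ be small. Let $z^*$ be the periodic solution starting at a nearest point of $S_1$; it has the same initial $q$. By compactness, no other gene of $z(0,0)$ is at threshold. So $z$ has one front at all times, and its genes switch in the same order as those of $z^*$.

The length of each interval of flow is an integral of the form \eqref{eq:hit}, taken from the current value of the front gene to its threshold. It is therefore a $C^1$ function of the state. Hence, for each fixed $J$, the first $J$ jump times of $z$ and $z^*$, and the states at those jumps, differ by at most $K_J\delta$, where $K_J$ does not depend on $z$. This gives \eqref{eq:exp} on any fixed time interval. It also lets us apply Lemma~\ref{lem:comp}(c) to the patterns of $z^*$ and $z$, both labeled from the first switch of gene $n$ to $0$ that follows the first jump. We obtain
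\begin{equation}\label{eq:local}
|c|\le K\delta,\qquad |\xi_{i,m}-c|\le K\delta\exp(-\gamma t_{i,m})\quad(m\ge0).
\end{equation}
Lemma~\ref{lem:state}, applied to $z$ and to $z^*$ delayed by $c$, gives \eqref{eq:exp} for all later times.

\emph{Step 5: the basin, and instability.} The basin of $S_r$ is relatively open by Theorem~\ref{thm:GST}. By Step 1, its complement is the union of the sets $B_N$ with $N\ge r+2$. By Step 2, this union has dimension at most $n-1$. Since $C$ is a finite union of $n$-dimensional boxes, the basin is dense and has full measure.

Let $N\ge2$. Every neighborhood of $S_N$ meets the basin of $S_r$. The solutions from such points accumulate on an equilibrium or on all of $S_1$, so they leave a fixed neighborhood of $S_N$. Hence $S_N$ is unstable.

\emph{Step 6: global stability.} If $N^*\ge r+2$, the periodic solution on $S_{r+2}$ does not converge to $S_r$. If $N^*<r+2$, the basin of $S_r$ is $C$. By Theorem~\ref{thm:GST}, the solutions starting in a compact set reach the neighborhood from Step 4 within a uniform time. Together with \eqref{eq:bound}, this gives \eqref{eq:exp} with $\mu=\gamma$ on every compact set of initial conditions. In particular it holds on $Q=\{z\in C:x_i\le\bar x_i+1\text{ for all }i\}$.

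Let $z(0,0)\notin Q$ and put $R=\max_i(x_i(0)-\bar x_i)$. Then $1<R\le|z(0,0)|_{S_r}$. By \eqref{eq:bound}, the solution is in $Q$ at time $t_R=\gamma^{-1}\ln R$. For $t\le t_R$ we have $|z(t,j)|_{S_r}\le K(1+R\exp(-\gamma t))\le 2KR\exp(-\gamma t)$. For $t\ge t_R$ we have $|z(t,j)|_{S_r}\le K\exp(-\gamma(t-t_R))=KR\exp(-\gamma t)$. This proves the global estimate.
\end{proof}

\subsubsection{Stability properties of the limit cycle in negative rings}

\begin{corollary}\label{cor:two}
Let $n=2$ and $r=1$, and assume \eqref{eq:A}. Then $S_1$ is the only periodic orbit, and it is globally exponentially stable with rate $\min\{\gamma_1,\gamma_2\}$. If degradation is linear, then on each compact set of initial conditions \eqref{eq:exp} holds with $S=S_1$ and $\mu=\gamma_1+\gamma_2$, and it does not hold near $S_1$ with any larger $\mu$.
\end{corollary}

\begin{proof}
The first statement holds because $N^*\le2$. For the second, compare a solution near $S_1$ with a periodic one, as in Step 4. With $n=2$ and $N=1$, equation \eqref{eq:P} becomes
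\[
\xi_{m+1}-\xi_m=\frac{\alpha_{1,m}\,\alpha_{2,m-1}}{(1-\alpha_{1,m})(1-\alpha_{2,m})}\,(\xi_m-\xi_{m-1}).
\]
By \eqref{eq:local} and the smoothness of \eqref{eq:lin}, $\alpha_{i,m}=d_{i,m}'(g_{i,m})+O(\exp(-\gamma\tau_m))$, uniformly over these solutions. Also, by \eqref{eq:lin},
\[
\prod_{\sigma=0}^1\frac{(d_i^\sigma)'(p_i^\sigma)}{1-(d_i^\sigma)'(p_i^\sigma)}
=\frac{(1-b_i)e^{-\gamma_ip_i^0}}{a_i}\cdot\frac{a_ie^{-\gamma_ip_i^1}}{1-b_i}=\exp(-\gamma_iT_1).
\]
So two consecutive steps multiply $\xi_m-\xi_{m-1}$ by $\exp(-(\gamma_1+\gamma_2)T_1)\big(1+O(\exp(-\gamma\tau_m))\big)$. Therefore $|\xi_{m+1}-\xi_m|$ lies between two positive constant multiples of
\[
|\xi_0-\xi_{-1}|\exp(-(\gamma_1+\gamma_2)\tau_m).
\]
Summing the upper bound gives \eqref{eq:local} with $\gamma_1+\gamma_2$ in place of $\gamma$. Steps 4 and 6 then give \eqref{eq:exp} with this rate on compact sets.

For optimality, Step 3 with $N=1$ provides solutions converging to $S_1$ for which $\xi_m$ is not eventually constant. By the Lipschitz dependence in Step 4, $|\xi_{m+1}-\xi_m|$ is, for large $m$, at most $K$ times the distance from the solution to $S_1$ at its switching time $\tilde t_{0,m-1}$. The lower bound shows that this distance is not $o(\exp(-(\gamma_1+\gamma_2)t))$.
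\end{proof}

\begin{corollary}\label{cor:many}
Let $r=1$ and assume \eqref{eq:A}.
\begin{enumerate}
\item If $n=3$, then $S_1$ is globally exponentially stable if and only if \eqref{eq:res} fails.
\item For any $n$, $S_1$ is globally exponentially stable if some gene $l$ satisfies
\begin{equation}\label{eq:slow}
\sum_{i\ne l}(\bar d_i^0+\bar d_i^1)\le2(\ell_l^0+\ell_l^1).
\end{equation}
\item If $n\ge4$ and degradation is linear, then $S_1$ is globally exponentially stable on one nonempty open set of parameters $(k_i,\gamma_i,\theta_i,h_i)$, and is not globally attractive on another.
\end{enumerate}
\end{corollary}

\begin{proof}
Items 1 and 2 follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:periodic}. For linear degradation,
\[
\ell_i^0+\ell_i^1=\frac1{\gamma_i}\ln\frac{b_i(1-a_i)}{a_i(1-b_i)},\qquad
\bar d_i^0+\bar d_i^1=\frac1{\gamma_i}\ln\frac1{a_i(1-b_i)} .
\]
So \eqref{eq:slow} holds strictly when $\gamma_l$ is small and all other rates and all $a_i,b_i$ are fixed. Strict inequality is an open condition.

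For identical genes with $a_i+b_i=1$, all the numbers $\ell_i^\sigma$ are equal, so $N^*=n>3$. Choose $T\in(T_*,T_3)$. Then $\nu(T)>3$ and $p_i^\sigma(T)>\ell_i^\sigma$ for all $i,\sigma$. These inequalities imply $N^*>3$. They persist under small changes of the parameters, because the fixed point $p(T)$ depends on the parameters continuously.
\end{proof}

\subsection{Robustness properties}

Let $\mathbb B$ be the closed unit ball. For $\delta>0$, let $\HS_\delta$ be the system with flow set $C+\delta\mathbb B$, jump set $D+\delta\mathbb B$, and maps
\[
\overline{\operatorname{co}}\,F((z+\delta\mathbb B)\cap C)+\delta\mathbb B,\qquad G((z+\delta\mathbb B)\cap D)+\delta\mathbb B .
\]
Under the hybrid basic conditions, global asymptotic stability of a compact set $S$ has the following consequence \cite[Section 7.3]{GST}. There is a class-$\mathcal{KL}$ function $\beta$ such that, for each compact set of initial conditions and each $\varepsilon>0$, there is $\delta>0$ for which the solutions of $\HS_\delta$ from that set satisfy
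\[
|z(t,j)|_S\le\beta(|z(0,0)|_S,t+j)+\varepsilon .
\]
By Theorem~\ref{thm:main}, this applies to $S=S_r$ whenever \eqref{eq:A} holds and $N^*<r+2$. In particular it applies to the two-gene cycle of \cite{SS} throughout the regime \eqref{eq:A}.

\section{Examples}\label{sec:ex}

\subsection{Two genes}

For $k_i=\gamma_i=1$, $\theta_1=0.6$, $\theta_2=0.5$ and $h_i=0.01$, the period reported in \cite{SS} is $T_1\approx0.823$. The estimate proved there contracts by the factor $\exp(-T_1)\approx0.44$ per period. By Corollary~\ref{cor:two}, the exact asymptotic factor is $\exp(-2T_1)\approx0.19$.

\subsection{Identical genes}

Take linear degradation with $k_i=\gamma_i=1$, $\theta_i=\frac12$ and $h_i=\frac12-a$, where $0<a<\frac12$. Then $p_i^\sigma(T)=T/2$ and $N^*=n$ for every choice of signs. So $S_N$ exists for every $1\le N\le n$ congruent to $r$. By \eqref{eq:lin}, $Y=\exp(-T_N/2)$ is the root in $(0,1)$ of
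\[
Y^{N/n}=a(1+Y).
\]
For instance, let $n=4$, $r=1$ and $a=2/17$. The orbit $S_3$ has $Y=1/16$. Every gap equals $\ln16$, every delay equals $\ln8$, and the least allowed gap is $\ln(15/2)$. The set $B_3$ has dimension $2$, and every solution starting outside it converges to $S_1$.

\section{Conclusion}

For gene rings with hysteresis of positive width and reachable thresholds, the single number $N^*$ determines the list of periodic orbits, and every solution converges to one of these orbits or to an equilibrium. In a negative ring the cycle with one front is globally stable exactly when the cycle with three fronts does not exist. The proofs use the fact that each gene has one regulator, and they do not cover zero hysteresis or transcriptional delays. In the borderline case $N=N^*$ we have proved only the upper bound on the dimension of $B_N$.

\appendix
\section{Proofs of the Propositions}

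\subsection{Proof of Proposition~\ref{prop:exist}}

Flows preserve $x_i\ge0$, and $\dot x_i\le-\gamma(x_i-\bar x_i)$ when $x_i\ge\bar x_i$. This gives \eqref{eq:bound}, so speeds are bounded along each solution. Between two switches of gene $i$, the variable $x_i$ moves by $2h_i$. Hence there are finitely many jumps in each bounded time interval. From $C\setminus D$ a solution can flow, and from $D$ it can jump into $C$. So solutions exist and are defined for all $t\ge0$.

Suppose that $\bar x_i\le\theta_i+h_i$ for some $i$. Then $x_i$ cannot climb from $\theta_i-h_i$ to $\theta_i+h_i$ in finite time, so gene $i$ switches at most twice. The input of gene $i+1$ is then eventually constant. So $x_{i+1}$ is eventually monotone, and this gene also switches finitely often. Continuing around the ring, $q$ is eventually constant, and the solution converges to a point of $C$ where $F=0$.

Now assume \eqref{eq:A}. The parity statement follows from $\sum_i(q_i\oplus u_i)\equiv r \pmod 2$. If $q_i=u_i$, the flow at the threshold of gene $i$ points strictly into the region allowed by $C$. Such a gene cannot be at threshold at the end of an interval of flow of positive length.

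Fix $t>0$. Let $A$ be the set of genes carrying a front just before $t$, and let $J$ be the set of genes that switch at $t$. Whether a gene is at threshold is not affected by switches of other genes. Thus $J\subset A$, and each gene in $J$ switches once. A switch of gene $i$ toggles the front status of genes $i$ and $i+1$. So the set of genes carrying a front after these switches is
\begin{equation}\label{eq:fronts}
A'=(A\setminus J)\,\triangle\,(J+1),\qquad\text{and}\qquad |A'|=|A|-2\,|(A\setminus J)\cap(J+1)| .
\end{equation}
Hence $\mathcal N$ is nonincreasing. \qed

\subsection{Proof of Proposition~\ref{prop:pattern}}

Suppose that $\mathcal N(t)=N\ge1$ for $t\ge t_0$. By \eqref{eq:fronts}, $(A\setminus J)\cap(J+1)=\emptyset$ at all later times. This has three consequences.
\begin{itemize}
\item Immediately after gene $i-1$ switches, gene $i$ carries a front.
\item While gene $i$ carries a front, gene $i-1$ cannot switch strictly before gene $i$ does. By \eqref{eq:A}, gene $i$ therefore reaches its threshold and switches in finite time.
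\item After gene $i$ switches, it carries no front until the next switch of gene $i-1$, which may occur at the same instant.
\end{itemize}
In particular, every gene switches infinitely often.

Let $t_{0,m}$, $m\ge-2n$, be consecutive switching times of gene $n$ after $t_0$, starting with a switch to $0$. For $1\le i\le n$, let $t_{i,m}$ be the first switching time of gene $i$ strictly after $t_{i-1,m}$. By induction on $i$, row $i$ lists consecutive switches of gene $i$, to the values $\sigma(i,m)$, and
\begin{equation}\label{eq:interlace}
t_{i,m-1}\le t_{i-1,m}<t_{i,m}.
\end{equation}
The definition of the delay functions now gives \eqref{P1} and \eqref{P3}. Rows $0$ and $n$ both list consecutive switches of gene $n$, so $t_{n,m}=t_{0,m+N'}$ for some $N'\ge1$. From time $t_{n,0}$ on, gene $i$ carries a front exactly on the intervals $[t_{i-1,m},t_{i,m})$. Thus, for $t\ge t_{n,0}$,
\begin{equation}\label{eq:count}
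\mathcal N(t)=\sum_m\sum_{i=1}^n\mathbf 1_{[t_{i-1,m},t_{i,m})}(t)=\#\{m:\ t_{0,m}\le t<t_{0,m+N'}\}=N' .
\end{equation}
So $N'=N$, which proves \eqref{P2}.

Conversely, let $\bt$ be an $N$-pattern. By Lemma~\ref{lem:delay}, conditions \eqref{P1} and \eqref{P3} imply \eqref{eq:interlace}. Put $q_i=\sigma(i,m)$ on $[t_{i,m},t_{i,m+1})$. By \eqref{P2} and the definition of $\sigma$, the input $u_i$ equals $\sigma(i,m)$ on $[t_{i-1,m},t_{i-1,m+1})$. At time $t_{i,m-1}$, start $x_i$ at the threshold for a switch to $\sigma(i,m-1)$, and let it flow with this input. By \eqref{P1}, it first reaches the opposite threshold at time $t_{i,m}$. These pieces form a solution for $t\ge t_{n,0}$, with simultaneous switches carried out in any order. It has $N$ fronts by \eqref{eq:count}.

Finally, let $m\ge-n$. By \eqref{P2},
\[
g_{i,m}\le t_{i,m-1+N}-t_{i,m-1}=(t_{n,m-1}-t_{i,m-1})+(t_{i,m-1+N}-t_{0,m-1+N}).
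\]
The right side is a sum of $n$ positive delays, one for each gene, so it is at most $\bar g$. If $N=1$, the inequality is an equality and one of these delays is $d_{i,m}(g_{i,m})$. Since $n\ge2$, we get $g_{i,m}>d_{i,m}(g_{i,m})$, and hence $g_{i,m}>\ell_{i,m}$. \qed

\subsection{Proof of Proposition~\ref{prop:periodic}}

The map $p_i\mapsto p_{i-1}$ in \eqref{eq:p} preserves the sum of the two coordinates. Up to an exchange of its rows, its Jacobian is
\[
\begin{pmatrix}1-\alpha^0&\alpha^1\\ \alpha^0&1-\alpha^1\end{pmatrix},\qquad\alpha^\sigma=(d_i^\sigma)'(p_i^\sigma).
\]
This matrix has positive entries and column sums $1$. On the line $p^0+p^1=T$, the map has derivative $\pm(1-\alpha^0-\alpha^1)$. One of the two coordinates is at most $T/2$, so
\[
0<\min_\sigma(d_i^\sigma)'(T/2)\le\alpha^0+\alpha^1\le a_i+1-b_i<1 .
\]
The composition $p_n\mapsto p_0$ is therefore a contraction of that line, and it has a unique fixed point $p_n(T)$. By the implicit function theorem, $p_n(T)$ is $C^1$. Its derivative has coordinate sum $1$ and is fixed by a positive matrix with column sums $1$, so both its entries are positive. The same then holds for the derivative of every $p_i(T)$.

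Put $\Delta(T)=T\nu(T)$. Let $\bt^T$ be the array, indexed by $m\in\mathbb Z$, whose row $n$ has gaps $p_n(T)$ and whose other rows are computed from \eqref{P1}. It is determined up to an additive constant. Since $p_0=p_n$, the difference $t_{n,m}-t_{0,m+r}$ does not depend on $m$. Summing $t_{n,m}-t_{0,m}$ over two consecutive values of $m$ gives $\Delta(T)$. Hence
\begin{equation}\label{eq:close}
t_{n,m}=t_{0,m+r}+\tfrac12\big(\Delta(T)-rT\big).
\end{equation}
For $N$ congruent to $r$ we have $t_{0,m+N}=t_{0,m+r}+\frac12(N-r)T$. So $\bt^T$ satisfies \eqref{P2} if and only if $\nu(T)=N$. Every periodic pattern is of the form $\bt^T$.

Next let $T<\tilde T$ and $\rho=T/\tilde T$. The array $\xi=\bt^T-\rho\,\bt^{\tilde T}$ is $2$-periodic in $m$. Concavity gives $\rho\,d(\tilde g)\le d(\rho\tilde g)-(1-\rho)d(0)$. Therefore, for some $\alpha\in(0,1)$,
\[
\xi_{i-1,m}\le(1-\alpha)\xi_{i,m}+\alpha\,\xi_{i,m-1}-(1-\rho)\,d_{i,m}(0).
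\]
Take maxima over $m$ and sum over $i$. With $d_*=\sum_i\min_\sigma d_i^\sigma(0)>0$, this gives
$\max_m\xi_{n,m}-\max_m\xi_{0,m}\ge(1-\rho)d_*$.
By \eqref{eq:close}, the left side equals $\frac12(\Delta(T)-\rho\Delta(\tilde T))$. Hence
\[
\nu(T)-\nu(\tilde T)\ge2d_*\Big(\frac1T-\frac1{\tilde T}\Big)>0 .
\]
So $\nu$ is strictly decreasing and tends to $\infty$ as $T\to0$. Since $\Delta$ is increasing and bounded above, $\nu\to0$ as $T\to\infty$. Thus $\nu$ is a homeomorphism of $(0,\infty)$.

The set in \eqref{eq:Nstar} is closed, and its elements satisfy $T\ge\ell_l^0+\ell_l^1$ for every $l$. Because the functions $p_i^\sigma$ are strictly increasing, this set is empty or equal to $[T_*,\infty)$. All its defining inequalities are strict exactly when $T>T_*$. This proves item 1.

Items 2 and 3 are clear if the set is empty, once we note that \eqref{eq:res} excludes this case. Indeed, \eqref{eq:res} says that $p_i^\sigma=\ell_i^\sigma$ solves \eqref{eq:p}, and the corresponding $T$ lies in the set and has $\nu(T)=n$.

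Suppose the set is nonempty. At $T=T_*$ we have $d_i^\sigma(p_i^\sigma)\le p_i^\sigma$, with equality exactly when $p_i^\sigma=\ell_i^\sigma$. Summing gives $N^*\le n$, with equality exactly when $p_i^\sigma=\ell_i^\sigma$ for all $i,\sigma$. Together with the preceding observation, this proves item 2. Finally, bound the two delays of gene $l$ by their gaps and all other delays by their suprema. This gives
\[
\Delta(T_*)<T_*+\sum_{i\ne l}(\bar d_i^0+\bar d_i^1).
\]
Dividing by $T_*\ge\ell_l^0+\ell_l^1$ proves item 3. \qed

\end{document}
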